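# A SHORT PROOF OF THE MIN-MAX BIAS THEOREM FOR REGRESSION M-ESTIMATES

Claude

*Autonomous unpublished manuscript*

Martin, Yohai and Zamar proved that, over an ε-contamination neighborhood, no regression M-estimate with bounded loss and general scale has smaller maximum asymptotic bias than a suitable least quantile estimate. This paper gives a short, self-contained proof. As in the original theorem, the loss is symmetric and monotone in the absolute residual, and the intercept is known. The nominal carriers are elliptical and put no mass on hyperplanes through the origin. The errors are independent of the carriers and have a continuous, symmetric, strictly unimodal density. The proof rests on one explicit contaminated distribution, under which a biased fit has stochastically smaller absolute residuals than every fit in a ball around the true parameter. This distribution works for all losses and all scales at once, so no sequence of contaminations is needed. Neither is the original likelihood ratio condition on the errors, nor the assumption that the scale stays away from zero and infinity.

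*Key words and phrases.* Min-max bias, robust regression, least quantile estimates, stochastic order.

## 1. Introduction

Huber (1964) showed that the median has the smallest maximum asymptotic bias among translation equivariant estimates of the center of a symmetric unimodal distribution. Martin, Yohai and Zamar (1989), cited below as MYZ, took up the corresponding problem for regression. Their main result, Theorem 4.2 of MYZ, says that among M-estimates with bounded loss ρ and general scale one cannot do better than to minimize a suitable quantile of the absolute residuals. This is an S-estimate in the sense of Rousseeuw and Yohai (1984) and a close relative of the least median of squares estimate of Rousseeuw (1984). MYZ also solve a separate problem for GM-estimates, which is not considered here.

The original proof has three stages. It computes the maximum bias of every S-estimate, bounds the maximum bias of an M-estimate from below for each fixed ρ, and then optimizes that bound over ρ. The first two stages each use point masses that escape to infinity and a passage to subsequences. The third uses a monotone likelihood ratio condition.

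The closest later work is Yohai and Zamar (1993), who extend the optimality to the larger class of *residual admissible* estimates. Berrendero and Zamar (2001) compute maximum bias curves without ellipticity for estimates that minimize a monotone functional of the distribution of the absolute residuals. Berrendero, Mendes and Tyler (2007) give bounds for MM-estimates, which are not of that form.

Several ideas used below come from this literature. Placing high leverage outliers exactly on a wrong hyperplane is the device of MYZ, and our upper bound is the easy half of their bias calculation, specialized to quantiles. Comparing fits through the stochastic order of their absolute residuals is the idea behind residual admissibility.

The step we believe to be new is the choice of leverage. We make it random and *give it the tail of the nominal residuals from the wrong hyperplane*. The stochastic comparison then holds at an actual member of the neighborhood, rather than in a limit. It reduces to the fact that

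$$u+\min(\varepsilon,w)>w\qquad\text{whenever } u>0 \text{ and } w<u+\varepsilon .$$

Section 2 fixes the model and introduces the only auxiliary function we need. Section 3 bounds the bias of a least quantile estimate from above. Section 4 proves the matching lower bound and deduces the theorem. Section 5, on which the proof does not depend, shows that the bounds are attained and compares the argument with earlier ones. No result from the papers above is used in the proofs.

## 2. General setup

**2.1. *The model and the bias.*** Let $y=\mathbf x'\theta_0+u$, where $u$ has distribution $F_0$ and is independent of $\mathbf x\in\mathbb R^p$. The distribution $G_0$ of $\mathbf x$ is elliptical about the origin. As in MYZ, we choose coordinates in which $\theta_0=\mathbf 0$ and $G_0$ is spherical. The nominal distribution of $(y,\mathbf x)$ is then $H_0=F_0\times G_0$.

Write $r(\theta)=y-\mathbf x'\theta$. For $0<\varepsilon<1$ and an estimating functional $\mathbf T$, put

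$$V_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*\},\qquad B_\varepsilon(\mathbf T)=\sup_{H\in V_\varepsilon}\|\mathbf T(H)\|,$$

where $H^*$ ranges over all distributions on $\mathbb R^{p+1}$. If $\mathbf T(H)$ fails to exist for some $H\in V_\varepsilon$, we set $B_\varepsilon(\mathbf T)=\infty$.

The criteria below need not attain their infima. Following MYZ, we therefore say that a vector *minimizes* a criterion $L$ if it is the limit of a sequence $\theta_n$ with $L(\theta_n)\to\inf L$. This includes ordinary minimizers. If several vectors qualify, any one may be chosen.

The assumptions on the loss and the model are as follows.

**A1.** $\rho$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(u)\to1$ as $u\to\infty$.

**A2.** $F_0$ has a continuous even density $f_0$ that is strictly decreasing on $[0,\infty)$.

**A3.** $G_0$ is spherical and gives probability zero to each hyperplane through the origin.

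These follow from the hypotheses of Theorem 4.2 of MYZ.

**2.2. *The tail of the nominal residuals.*** For $t,a\ge0$, let

$$q(t,a)=(1-\varepsilon)\,P_{H_0}(|y-ax_1|>t).$$

Under A3, $\mathbf x'\theta$ has the same distribution as $\|\theta\|x_1$. Hence, for $H=(1-\varepsilon)H_0+\varepsilon H^*$,

$$P_H(|r(\theta)|>t)=q(t,\|\theta\|)+\varepsilon P_{H^*}(|r(\theta)|>t).\tag{2.1}$$

**LEMMA 2.1.** *Assume A2 and A3. Then $q$ is positive and continuous. For fixed $a$, it decreases in $t$ from $q(0,a)=1-\varepsilon$ to the limit $0$. For fixed $t>0$, it increases strictly in $a$ to the limit $1-\varepsilon$.*

PROOF. Conditioning on $x_1$ and using the symmetry of $F_0$ gives

$$q(t,a)=(1-\varepsilon)E\varphi_t(a|x_1|),\qquad \varphi_t(z)=1-F_0(z+t)+F_0(z-t).$$

Here $\varphi_t>0$ because $f_0>0$, and $\varphi_t'(z)=f_0(z-t)-f_0(z+t)>0$ for $z,t>0$. Since $x_1\ne0$ almost surely, $q(t,\cdot)$ is strictly increasing for $t>0$. Continuity and the limits follow by bounded convergence. □

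The min-max bias will be

$$a^*=\inf\{a\ge0:\ q(t,a)\ge q(t,0)+\varepsilon\ \text{ for some } t\ge0\},\tag{2.2}$$

with $\inf\emptyset=\infty$. This is the smallest bias at which some band around the fitted hyperplane loses as much nominal mass as the contamination can supply.

## 3. Maximum bias of least quantile estimates

For $0<b<1$, the estimate $\mathbf T_b(H)$ minimizes

$$s_b(\theta,H)=\inf\{t>0:\ P_H(|r(\theta)|\ge t)\le b\}.$$

This is the S-estimate with jump function of MYZ. Its criterion is the $(1-b)$-quantile of $|r(\theta)|$, and so for $t\ge0$,

$$s_b(\theta,H)\le t\iff P_H(|r(\theta)|>t)\le b.\tag{3.1}$$

**THEOREM 3.1.** *Assume A2 and A3, and let $0<\varepsilon<1/2$. Then $a^*<\infty$, and there is $b\in(\varepsilon,1-\varepsilon)$ such that $\mathbf T_b$ exists on $V_\varepsilon$ and $B_\varepsilon(\mathbf T_b)\le a^*$.*

PROOF. By Lemma 2.1, the inequality in (2.2) holds at some $(t_0,a_0)$: take $t_0$ with $q(t_0,0)+\varepsilon<1-\varepsilon$, and then take $a_0$ large. Its solutions $(t,a)$ with $a\le a_0$ form a closed set, which is bounded because they satisfy $q(t,a_0)\ge\varepsilon$. So the infimum is attained at some $(t^*,a^*)$. Since $q(0,\cdot)$ is constant, $t^*>0$. Put $b=q(t^*,a^*)$, so that

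$$\varepsilon<q(t^*,0)+\varepsilon\le b<1-\varepsilon .$$

Let $H\in V_\varepsilon$, and let $\theta_n$ be any minimizing sequence for $s_b(\cdot,H)$. By (2.1) and (3.1), $s_b(\mathbf 0,H)\le t^*$, and therefore $t_n=\max\{t^*,s_b(\theta_n,H)\}\to t^*$. The same two formulas give

$$q(t_n,\|\theta_n\|)\le b.$$

For any $a>a^*$ we have $q(t_n,a)\to q(t^*,a)>b$, so $\|\theta_n\|<a$ for large $n$. Thus $\theta_n$ has a limit point, and every limit point has norm at most $a^*$. □

## 4. M-estimates with arbitrary scale

**4.1. *Definition.*** Let $\rho$ satisfy A1, and let $s$ be any function from $V_\varepsilon$ to $(0,\infty)$. The corresponding *M-estimate* $\mathbf T(H)$ minimizes

$$L_H(\theta)=E_H\,\rho\big(r(\theta)/s(H)\big).$$

This class contains the M-estimates with general scale of MYZ. They require in addition that $s$ be regression invariant and scale equivariant, and that it be bounded away from $0$ and $\infty$ on $V_\varepsilon$ (their A4).

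**4.2. *Lower bound for the maximum bias.*** The following construction involves neither $\rho$ nor $s$.

**LEMMA 4.1.** *Assume A2 and A3, and let $0\le c<\|\theta\|<a^*$. There are $H\in V_\varepsilon$ and a continuous function $d>0$ on $[0,\infty)$ such that*

$$P_H(|r(\beta)|>t)-P_H(|r(\theta)|>t)\ge d(t)\qquad\text{for all } t\ge0 \text{ and } \|\beta\|\le c.\tag{4.1}$$

PROOF. Put $a=\|\theta\|$. By Lemma 2.1 there is a random variable $Z\ge0$ with

$$\varepsilon P(Z>t)=\min\{\varepsilon,q(t,a)\},\qquad t\ge0.$$

Let $H=(1-\varepsilon)H_0+\varepsilon H^*$, where $H^*$ is the distribution of $(y,\mathbf x)$ given by

$$\mathbf x=\frac{Z\,\theta}{a(a-c)},\qquad y=\mathbf x'\theta .$$

Under $H^*$ we have $r(\theta)=0$, while for $\|\beta\|\le c$,

$$r(\beta)=Z\,\frac{a^2-\theta'\beta}{a(a-c)}\ge Z .$$

By (2.1) and $q(t,\|\beta\|)\ge q(t,0)$, inequality (4.1) holds with

$$d(t)=q(t,0)+\min\{\varepsilon,q(t,a)\}-q(t,a).$$

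This is positive, because $q(t,0)>0$ and because $a<a^*$ gives $q(t,a)<q(t,0)+\varepsilon$. □

**THEOREM 4.1.** *Assume A2 and A3, and let $0\le c<a^*$. There is a single $H\in V_\varepsilon$ at which every M-estimate with $\rho$ satisfying A1, if it exists, has $\|\mathbf T(H)\|\ge c$. Consequently $B_\varepsilon(\mathbf T)\ge a^*$ for every such estimate.*

PROOF. Choose $\theta$ with $c<\|\theta\|<a^*$, and take $H$ and $d$ from Lemma 4.1. Taking limits from the left shows that, for $t>0$, (4.1) also holds with "$\ge t$" in place of "$>t$" in both events.

For $0<v<1$, A1 shows that $\{u\ge0:\rho(u/s(H))>v\}$ is an open or closed half-line that does not contain $0$. Call its endpoint $t_v$. Since $EW=\int_0^1P(W>v)\,dv$ for $0\le W\le1$, we obtain

$$L_H(\beta)-L_H(\theta)\ge\int_0^1 d(t_v)\,dv>0\qquad\text{for all }\|\beta\|\le c .$$

The integral does not depend on $\beta$. A minimizing sequence for $L_H$ therefore eventually stays outside the ball of radius $c$, and its limit has norm at least $c$. □

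**4.3. *Optimality of a least quantile estimate.*** The two bounds give the theorem of MYZ.

**THEOREM 4.2.** *Assume A2 and A3, and let $0<\varepsilon<1$. There is $b=b(\varepsilon)$ such that*

$$B_\varepsilon(\mathbf T_b)\le a^*\le B_\varepsilon(\mathbf T)$$

*for every M-estimate $\mathbf T$ with $\rho$ satisfying A1 and any scale $s:V_\varepsilon\to(0,\infty)$. The value $a^*$ is finite if and only if $\varepsilon<1/2$.*

PROOF. For $\varepsilon<1/2$, combine Theorems 3.1 and 4.1. For $\varepsilon\ge1/2$, we have $q(t,a)\le1-\varepsilon<q(t,0)+\varepsilon$ for all $t$ and $a$. Then $a^*=\infty$, and by Theorem 4.1 any $b$ will do. □

In the degenerate case $\varepsilon=1$, every M-estimate again has infinite maximum bias, since $V_1\supset V_{1/2}$.

## 5. Complements and comparison of proofs

In this section A2 and A3 hold, $\varepsilon<1/2$, and $b$ and $t^*$ are as in the proof of Theorem 3.1.

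**5.1. *The min-max value.*** In the notation of MYZ, $q(t,a)=(1-\varepsilon)G_t(a)$ for $t>0$. Solving the inequality in (2.2) for $a$ gives

$$a^*=\min_{t>F_0^{-1}(1/[2(1-\varepsilon)])}G_t^{-1}\Big(2(1-F_0(t))+\frac{\varepsilon}{1-\varepsilon}\Big).$$

This is their bound (4.11), so Theorem 4.1 of MYZ is recovered as well.

Every version of $\mathbf T_b$ has maximum bias exactly $a^*$. To see this, take $c$, $\theta$, $H$ and $d$ as in Lemma 4.1 and its proof. By continuity there are $t_1<t_2$ with

$$q(t_1,\|\theta\|)=b<q(t_2,\|\theta\|)+d(t_2).$$

By (3.1) and (4.1), $s_b(\theta,H)\le t_1<t_2<s_b(\beta,H)$ for all $\|\beta\|\le c$. Hence $\|\mathbf T_b(H)\|\ge c$, and $c<a^*$ was arbitrary.

The value $a^*$ is also attained within the class of MYZ. Take $\rho(u)=\mathbf 1\{|u|>1\}$ and $s(H)=\inf_\theta s_b(\theta,H)$. This scale is regression invariant and scale equivariant. By (2.1) and (3.1), it satisfies on $V_\varepsilon$

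$$0<\min\{t:q(t,0)\le b\}\le s(H)\le t^*.$$

By Fatou's lemma, $P_H(|r(\theta)|>t)$ is lower semicontinuous in $(\theta,t)$. The set $\{L_H\le b\}$ is therefore closed and contains $\mathbf T_b(H)$. By (3.1) all its points minimize $s_b(\cdot,H)$, so it is bounded by Theorem 3.1. Thus $L_H$ attains its minimum, and it does so at a version of $\mathbf T_b(H)$.

**5.2. *Comparing the proofs.*** Lemma 2.1 and Theorem 3.1 have counterparts in MYZ. The saving lies in Lemma 4.1 and the one integration that follows it. They make unnecessary the lower bound in Theorem 3.1 of MYZ and all of their Lemmas 4.1–4.4. With these go both subsequence arguments, the optimization over $\rho$, the likelihood ratio condition A2\*, the scale condition A4, and the requirement that $\rho$ have finitely many discontinuities.

Our account of Yohai and Zamar (1993), beyond its abstract, is from memory. Residual admissibility is formulated there through limits, possibly substochastic, of residual distributions along sequences in $V_\varepsilon$. Reaching Theorem 4.2 by that route takes a limiting argument for the lower bound and a separate proof that M-estimates with general scale are residual admissible. The present proof needs neither. As we recall it, that paper already avoids the likelihood ratio condition, and we do not claim its removal as new.

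Finally, point masses cannot replace the random leverage in Theorem 4.1. Suppose that $H^*$ is concentrated at $(y^*,\mathbf x^*)$, that $\rho(u)=\mathbf 1\{|u|>1\}$ and that $s(H)>|y^*|$. Then $L_H(\mathbf 0)=q(s(H),0)$ and $L_H(\theta)\ge q(s(H),\|\theta\|)$, so $\mathbf T(H)=\mathbf 0$ by Lemma 2.1. Any proof by point masses must therefore control the scale as the outlier moves away. Giving the leverage the tail of the nominal residuals removes that task.
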